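# Growing Linear Consensus Networks Near-Optimally for All Spectral Systemic Performance Measures at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of adding $k$ links, chosen from an arbitrary set of weighted candidates, to a noisy linear consensus network. We compute a single set of links that matches the best $k$-link design, up to a factor $1+\epsilon$ in the feedback gains, for every monotone, convex, and orthogonally invariant performance measure simultaneously. For fixed $\epsilon,\delta>0$ and polynomially bounded weights, a polynomial-time algorithm uses $k^{1+\delta}\,\mathrm{polylog}\,n$ links. A quasi-polynomial-time algorithm uses $k\,2^{O(\sqrt{\log k\log\log k})}\,\mathrm{polylog}\,n$ links. Under a standard complexity assumption, the square root cannot be replaced by a smaller power. The algorithm excites the slow modes of the network with a few random vectors and buys links that dissipate each of them almost optimally.

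## I. Introduction

The response of a consensus network to noise is governed by its Laplacian spectrum [2]. Coherence, convergence rate, and the usual system norms weigh this spectrum differently, so links that improve one of them may do little for another.

Siami and Motee [1] placed these criteria in one class, the *systemic performance measures*. They asked how to minimize such a measure by adding $k$ links from a prescribed set of weighted candidates. They obtained lower bounds by interlacing, proposed linearization and greedy algorithms, and proved a greedy guarantee for a supermodular subclass. That subclass contains neither the $\mathcal H_2$-norm nor the inverse of the algebraic connectivity. A guarantee for the whole class was left open.

Other work concerns particular measures or regimes. Maximizing algebraic connectivity [3] is NP-hard [4]. With $O(k)$ links, Kolla et al. [5] reach a value of order $(\lambda^*)^2/\Delta$, where $\lambda^*$ is the optimum and $\Delta$ is a degree bound. Rounding a convex relaxation gives factor $1+\epsilon$ when $k=\Omega(n/\epsilon^2)$ [6], [7]. Yalamanchili and Bhaskara recently obtained constant factors with $O(k)$ links for algebraic connectivity [8] and, up to an additive term, for average effective resistance [9]. They remark in [8] that a larger budget yields $1+\epsilon$. Both papers assume that every missing link is available with unit weight. Chan et al. [10] treat the resistance between two nodes and give a constant factor for unit costs and resistances.

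Our main contribution is an algorithm for the general problem of [1], with arbitrary candidates, weights, and budget (Theorem 1). It does not take the measure as input. It uses slightly more than $k$ links and loses only a factor $1+\epsilon$ against the optimal design for each measure. A complementary result shows that the overhead in links is essentially necessary (Theorem 2).

The proof has two parts. Section V maximizes the power dissipated under one excitation. It shows that a substantial part of any available improvement decomposes exactly into shallow series-parallel circulations, and that one can optimize over these. Section VI reduces all partial sums of the Laplacian spectrum to polylogarithmically many excitations.

Several tools are borrowed. Reducing a matrix condition to single-commodity flows by random projection comes from the cut-matching game [11] and matrix multiplicative weights [12]. Our decomposition uses Räcke's trees [13]. Our optimization draws on recursive greedy algorithms [14], online load balancing [15], and recursive rounding for $\ell_p$-shortest paths [16]. Label cover was used for undirected capacitated network design in [17].

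## II. Preliminaries and Definitions

### A. Mathematical Background

Eigenvalues are listed in increasing order, and $\log$ has base two. A flow $f$ is a real vector indexed by arbitrarily oriented links, and $|f|$ is its entrywise absolute value. A circulation is a flow that is conserved at every node. Every flow has a *conformal* decomposition into simple paths and cycles, which traverse each link in the direction of the flow.

**Proposition 1** (Räcke [13]). *For every connected capacitated undirected graph on $N\ge2$ nodes, there is a tree whose leaves are these nodes with the following property. Give each tree edge the capacity of the graph cut that it defines. Then every multicommodity demand that fits in the tree can be routed fractionally in the graph with congestion $O(\log^3N)$.*

**Lemma 1.** *Consider a loopless directed multigraph on at most $2k$ nodes in which every net outdegree is divisible by an integer $B$. There is a list of pairs $(a_i,b_i)$ of distinct nodes, each with $B$ simple paths from $a_i$ to $b_i$, such that the paths together have the same net outdegrees as the multigraph. The paths may traverse arcs in either direction, and they traverse each arc at most $\kappa=O(\log^3 4k)$ times.*

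*Proof.* Apply Proposition 1 to each component, with unit capacity per arc. Consider the unique flow on the tree whose supplies at the leaves are the net outdegrees. Its value on a tree edge is the net outdegree of a node set. This value is divisible by $B$ and is within the capacity of the edge. Decompose the flow conformally into leaf-to-leaf paths of value $B$, and let $(a_i,b_i)$ be their ends.

These demands can be routed in the multigraph with congestion $O(\log^3 4k)$. Choose a path for each unit of demand independently from that routing [18]. By the Chernoff bound and a union bound over node pairs, some outcome uses every pair joined by $u$ arcs at most $\kappa u$ times. Spread these uses evenly over the $u$ arcs. ∎

### B. Noisy Linear Consensus Networks

Let $L$ be the Laplacian of a connected weighted graph on a node set $\mathcal V$ of size $n$. The network is
$$\dot x=-Lx+\xi,\qquad y=\big(I-\tfrac1n\mathbb 1\mathbb 1^{T}\big)x,$$
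where $\xi$ is noise. We use the axioms of [1] in spectral form.

**Definition 1.** A *systemic performance measure* is a function $\rho(L)=\Phi(\lambda_2,\dots,\lambda_n)$, where $\Phi:\mathbb R_{++}^{n-1}\to\mathbb R\cup\{\infty\}$ is symmetric, convex, and nonincreasing in each argument.

Examples include $\zeta_q=(\sum_{i\ge2}\lambda_i^{-q})^{1/q}$ for $1\le q\le\infty$, the Hankel and $\mathcal H_p$-norms, the $\gamma$-entropy, the transient output covariance, and the uncertainty volume [1].

**Lemma 2.** *Let $A,A'$ be Laplacians of connected graphs with $\sum_{i\le j}\lambda_i(A)\ge\sum_{i\le j}\lambda_i(A')$ for all $j$. Then $\rho(A)\le\rho(A')$ for every systemic performance measure.*

*Proof.* By weak majorization, the vector of nonzero eigenvalues of $A$ dominates entrywise a convex combination of permutations of that of $A'$ [19, Chs. 2 and 5]. Apply monotonicity, convexity, and symmetry. ∎

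## III. Growing a Linear Consensus Network

Let $\mathcal E_c$ be any set of node pairs with prescribed positive weights, and let $1\le k\le|\mathcal E_c|$. All weights are rational. For $S\subseteq\mathcal E_c$, let $A_S$ be the Laplacian after adding $S$. The optimal cost in the problem of [1] is
$$\mathbf r_k^*(\rho)=\min_{|S|\le k}\rho(A_S).$$
Let $w_{\min}$ and $w_{\max}$ be the extreme weights of the existing and candidate links, and put $\ell=\log\big(nw_{\max}/(\epsilon w_{\min})\big)$. The nonzero eigenvalues of every $A_S$ lie in $[w_{\min}/n^2,\,4nw_{\max}]$.

**Theorem 1.** *Given $0<\epsilon\le1$ and an integer $D\ge1$, a randomized algorithm computes $T\subseteq\mathcal E_c$ with*
$$|T|\le k^{1+4/D}(\log4k)^{O(D)}(\ell/\epsilon)^6$$
*such that, for all $j$ and all $S\subseteq\mathcal E_c$ with $|S|\le k$,*
$$(1+\epsilon)\sum_{i\le j}\lambda_i(A_T)\ \ge\ \sum_{i\le j}\lambda_i(A_S).\tag{1}$$
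*Consequently, every systemic performance measure satisfies*
$$\rho\big((1+\epsilon)A_T\big)\le\mathbf r_k^*(\rho).\tag{2}$$
*The expected running time is $n^{O(D^2)}$ times a polynomial in $1/\epsilon$ and the input length.*

The proof occupies Sections V and VI. For every $\zeta_q$, the Hankel norm, and every $\mathcal H_p$-norm with $p\ge2$, homogeneity turns (2) into
$$\rho(A_T)\le(1+\epsilon)\,\mathbf r_k^*(\rho),$$
with no rescaling of gains. A fixed $D$ gives polynomial time. The choice $D=\lceil\sqrt{\log4k/\log\log4k}\,\rceil$ gives quasi-polynomial time and
$$|T|\le k\,2^{O(\sqrt{\log 4k\,\log\log 4k})}(\ell/\epsilon)^6.\tag{3}$$

## IV. A Fundamental Limit on the Number of Links

**Theorem 2.** *Fix $1\le q\le\infty$ and $0<\delta<1/2$. Consider the task of finding $T$ with $|T|\le\alpha k$ and $\zeta_q(A_T)\le\alpha\,\mathbf r_k^*(\zeta_q)$. This task is NP-hard for every constant $\alpha$. For $\alpha=2^{(\log n)^{1/2-\delta}}$, it has no randomized quasi-polynomial-time algorithm unless all of NP does. Both statements hold when the original graph is a tree and all weights equal one.*

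The proof is in the Appendix. Under this complexity assumption, for fixed $\epsilon$ and polynomially bounded weights, the best worst-case overhead $|T|/k$ in quasi-polynomial time is therefore $2^{(\log n)^{1/2\pm o(1)}}$. This holds both for one $\zeta_q$ and for all systemic measures together.

## V. A Greedy Algorithm for a Single Excitation

In Sections V and VI we assume $\epsilon\le1/20$ and use the parameters
$$B=\lceil(2k)^{2/D}\rceil,\quad H=(D+1)^2,\quad K=(2\kappa+1)^D,\quad C=(D+1)BKk.$$
If $C\ge|\mathcal E_c|$, then $T=\mathcal E_c$ satisfies Theorem 1. We therefore assume $C\le n^2$.

### A. Dissipated Power

Fix $\Lambda\in[w_{\min}/(4n^2),\,4nw_{\max}/\epsilon]$ and define
$$Y_S=A_S(A_S+\Lambda I)^{-1}=I-\Lambda(A_S+\Lambda I)^{-1}.$$
This is a scaled parallel sum [20], a device also used in [8]. We have $0\preceq Y_S\preceq I$, and $Y_S$ increases with $S$ in the semidefinite order. Moreover, $Y_S$ is a Laplacian, because $\Lambda(A_S+\Lambda I)^{-1}$ has nonnegative entries and unit row sums.

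For an excitation $g\in\mathbb R^n$, let $P(S)=\Lambda g^TY_Sg$. We may assume that $g$ is not constant, since otherwise $P\equiv0$.

Add a node $o$ and join it to every $v\in\mathcal V$ by a link of weight $\Lambda$. Including candidates, this extended network has at most $n^2$ links. Its extreme weights $w_-,w_+$ satisfy $\log(w_+/w_-)=O(\ell)$. For vectors indexed by its links, put $\langle f,f'\rangle=\sum_ef_ef'_e/w_e$ and $\|f\|^2=\langle f,f\rangle$. Then
$$P(S)=\max_f\Big\{2\sum_vg_vf_{ov}-\|f\|^2\Big\},\tag{4}$$
where $f$ ranges over circulations that use no candidate outside $S$. Indeed, the least energy with injections $d_v=f_{ov}$ is $d^T(A_S^\dagger+\Lambda^{-1}I)d$, and maximizing over $d\perp\mathbb 1$ gives (4).

Suppose that a set $T$ has already been bought. Call the candidates outside $T$ *new* and all other links *old*. Let $f_0$ attain (4) for $T$, and define the linear functional
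$$\Gamma(f)=\sum_vg_vf_{ov}-\langle f_0,f\rangle.$$
It vanishes on circulations of old links. Substituting $f_0+f$ in (4) gives
$$P(T\cup S)-P(T)=\max_f\big\{2\Gamma(f)-\|f\|^2\big\},\tag{5}$$
over circulations whose new links lie in $S$.

### B. Series-Parallel Decomposition

Put $F_j=n^2B^j$ for $0\le j\le D$.

**Definition 2.** A *plan* of level $j$ from $a$ to $b$ consists of an $a$–$b$ flow $f$ of value $F_j$, a *load* $x\ge|f|$, and a *count*. If $a=b$, then $f$ is a circulation and the plan is *closed*.

A plan of depth 0 has $x=|f|$. It is either an integral flow on old links, with count 0, or a flow on one new link, with count 1. A plan of depth at most $h$ is obtained by adding the flows, loads, and counts of plans of depth at most $h-1$ in one of two ways:

- *Series:* between one and $B$ plans of level $j$ along a walk from $a$ to $b$.
- *Parallel:* exactly $B$ plans of level $j-1$, each from $a$ to $b$.

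The count bounds the number of new links used. Reversing a plan negates its flow and preserves its load, count, and depth.

**Lemma 3.** *Let $S$ be a set of at most $k$ new links with $G=P(T\cup S)-P(T)>0$. There are numbers $G^\circ\ge G/O(\ell)$ and $t>0$, with $|\log(t/\sqrt{Gw_+})|=O(\ell)$, and closed plans $(f_i,x_i,c_i)$ of depth at most $H$, such that*
$$\sum_i\Gamma(f_i)=\frac{G^\circ}{t},\qquad\sum_i\|x_i\|^2\le\frac{4K^2G^\circ}{t^2},\qquad\sum_ic_i\le C.$$

*Proof. Step 1: compression.* Let $\Delta$ attain (5). Then $\|\Delta\|^2=G$, and $\Gamma(f)=\langle\Delta,f\rangle$ for every circulation allowed in (5). Every cycle in a conformal decomposition of $\Delta$ thus has $\Gamma>0$ and contains a link of $S$.

Cut these cycles at the set $Z$ of endpoints of $S$. Each piece is a link of $S$ or an old path between distinct nodes of $Z$. Merge the pieces that are the same link of $S$, and merge the old paths with the same ordered pair of ends. This gives a directed multigraph on $Z$ with at most $4k^2$ arcs $\omega$, a positive circulation $\phi$ on it, and unit flows $u_\omega$ with $|u_\omega|\le1$, such that
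$$\Delta=\sum_\omega\phi_\omega u_\omega,\qquad|\Delta|=\sum_\omega\phi_\omega|u_\omega|.$$

*Step 2: one scale.* Decompose $\phi$ into at most $4k^2$ simple cycles $Q$ with values $s_Q$. Put $\gamma_Q=\Gamma(\sum_{\omega\in Q}u_\omega)$. These numbers are positive and $\sum_Qs_Q\gamma_Q=G$.

Each $Q$ contains a link of $S$, so $s_Q\le\sqrt{Gw_+}$. By Cauchy–Schwarz, $\gamma_Q\le2kn\sqrt{G/w_-}$. Hence the cycles with $s_Q\le\sqrt{Gw_-}/(16k^3n)$ contribute at most $G/2$. The other values lie in $O(\ell)$ intervals of the form $[s,2s)$, and one such interval contributes at least $G/O(\ell)$.

Let $\chi_\omega$ count the cycles through $\omega$ whose values lie in that interval. Set
$$f^\circ=\sum_\omega\chi_\omega u_\omega,\qquad G^\circ=s\,\Gamma(f^\circ),\qquad t=s/n^2.$$
Then $G^\circ\ge G/O(\ell)$. Since $sf^\circ$ is conformal to $\Delta$ and $s|f^\circ|\le|\Delta|$,
$$s^2\|f^\circ\|^2\le\langle\Delta,sf^\circ\rangle=G^\circ.\tag{6}$$

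*Step 3: initial plans.* For every $\omega$ and $j$, there is a depth-0 plan of level $j$ along $\omega$ with load at most $2F_j|u_\omega|$. For a new link this is immediate. Otherwise, the capacities $\lfloor2F_j|u_\omega|\rfloor$ give every cut between the ends of $\omega$ capacity at least $2F_j-n^2\ge F_j$, and the integral max-flow theorem applies.

We have $\chi_\omega\le4k^2\le B^D$. Take as many copies of the level-$j$ plan as the $j$th base-$B$ digit of $\chi_\omega$. The total count is at most $(D+1)Bk$, and the total load is at most $2n^2|f^\circ|$. The total flow differs from $n^2f^\circ$ by a circulation of old links, so its $\Gamma$-value is $G^\circ/t$.

*Step 4: closing the plans.* Call these plans *active*, and view a level-$i$ plan as an arc on $Z$ carrying $B^i$ units. We process $j=0,\dots,D-1$ with the following invariant. The active arcs form a circulation and have level at least $j$. Those of level $j$ have depth at most $j(D+1)$, and the others have depth 0.

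The level-$j$ arcs have net outdegrees divisible by $B$, so Lemma 1 applies to them. Each resulting path has at most $2k\le B^D$ arcs and becomes a plan after $D$ nested series steps. For each pair, combine its $B$ paths in parallel into a new active plan of level $j+1$.

Now take the level-$j$ arcs together with a reversed copy of every arc traversal in these paths. This multigraph has zero net outdegrees. Split it into simple directed cycles, and set them aside as closed plans. The invariant is restored.

The reversed copies cancel the new active plans, so the total flow of all active and set-aside plans is exactly unchanged. Their total load and count grow by a factor of at most $2\kappa+1$.

Finally, the level-$D$ arcs form a circulation and also split into closed plans. All depths are at most $D(D+1)+D\le H$. The total count is at most $C$, and $\sum_ix_i\le2Kn^2|f^\circ|$. Loads are nonnegative, so $\sum_i\|x_i\|^2\le\|\sum_ix_i\|^2$, and (6) completes the proof. ∎

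### C. Optimization over Plans

A plan has *type* $(a,b,j,c)$ if it goes from $a$ to $b$, has level $j$, and has count at most $c$, where $c\le C$. Every type has a plan of depth 0, since the old network is connected.

Optimizing the parts of a plan separately could lose a factor $B$ at every depth, because the parts may overlap. By controlling the mean and variance of a random plan separately, we lose this factor only once.

**Lemma 4.** *Given $\sigma>0$ and a type, one can find in $n^{O(H)}$ arithmetic operations a plan of that type whose flow $f$ satisfies*
$$\sigma\Gamma(f)-\frac{\|f\|^2}{4HB}\ \ge\ \sigma\Gamma(f^*)-5H^2\|x^*\|^2$$
*for every plan of that type and of depth at most $H$, with flow $f^*$ and load $x^*$.*

*Proof.* Put $\nu=1/(4H)$. For a random plan with flow $f$ and load $x$, write $z=\mathbb Ex$ and $V=\mathbb E\|x-z\|^2$. Given a price vector $p\ge0$, define
$$\mathrm{cost}_h=-\sigma\,\mathbb E\Gamma(f)+\langle p,z\rangle+(1-2h\nu)\|z\|^2+\tfrac\nu BV.$$
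For any type, any $p\ge0$, and $h\le H$, we construct a random plan of that type with
$$\mathrm{cost}_h\le-\sigma\Gamma(f^*)+\langle p,x^*\rangle+(1+h/\nu)\|x^*\|^2\tag{7}$$
for all plans $(f^*,x^*)$ of that type and of depth at most $h$.

For $h=0$, minimize the right side exactly. The functional $\Gamma$ is constant on old $a$–$b$ flows of value $F_j$. It therefore suffices to solve one integral flow problem with separable convex costs, and to compare with the new link $\{a,b\}$ if it is allowed.

For $h\ge1$, put $\theta=1-2(h-1)\nu$ and run $B$ rounds. Round $r$ uses the prices
$$p_r=p+\frac{2(\theta-\nu)}B\,(z_1+\dots+z_{r-1}).$$
Solve all types of levels $j$ and $j-1$ recursively, at depth $h-1$ and prices $p_r$. Find the series or parallel combination of these solutions that has the required type and the least sum of costs. This is a dynamic program over the number of parts, the current node, and the count used.

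Sample the chosen parts independently. Let $z_{r,i}$ be their mean loads, and let $z_r$ and $V_r$ be the mean and variance of their total load. The output is the combination from a uniformly random round. Its mean is $z=\frac1B\sum_rz_r$.

The parts of $(f^*,x^*)$ provide an admissible combination in every round. By induction and nonnegativity of loads, the sum of costs in round $r$ is at most
$$-\sigma\Gamma(f^*)+\langle p_r,x^*\rangle+\big(1+(h-1)/\nu\big)\|x^*\|^2.$$
Also,
$$\langle p_r-p,x^*\rangle\le2\langle z,x^*\rangle\le\nu\|z\|^2+\|x^*\|^2/\nu.$$
Hence the average over rounds of the sum of costs is at most the right side of (7) plus $\nu\|z\|^2$.

To bound this average from below, put $m=B^{-2}\sum_r\|z_r\|^2$. We have
$$\frac1B\sum_r\langle p_r-p,z_r\rangle=(\theta-\nu)(\|z\|^2-m),$$
$$\frac1B\sum_{r,i}\|z_{r,i}\|^2\ge m,\qquad V\le\frac1B\sum_rV_r+Bm.$$
These follow from expanding $\|z\|^2$, from Cauchy–Schwarz, and from the law of total variance, respectively. Variances of independent parts add, so the average is at least
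$$-\sigma\,\mathbb E\Gamma(f)+\langle p,z\rangle+(\theta-\nu)\|z\|^2+\tfrac\nu BV=\mathrm{cost}_h+\nu\|z\|^2.$$
This proves (7).

Take $h=H$ and $p=0$. Then $1+H/\nu\le5H^2$ and
$$\mathrm{cost}_H\ge\mathbb E\big[-\sigma\Gamma(f)+\|x\|^2/(4HB)\big].$$
The random plan is an explicit tree of independent choices, whose conditional means and variances can be computed from the leaves upward. Fix the choices by conditional expectations, and use $|f|\le x$.

Each call makes $n^{O(1)}$ recursive calls. The flow problems take time polynomial in $F_D\le2^{D+2}n^2k^2$. The running time follows. ∎

### D. Guaranteed Performance Bounds

**Theorem 3.** *For every $g$, one can compute in $n^{O(D^2)}\ell$ arithmetic operations a set $T(g)$ of at most $k^{1+4/D}(\log4k)^{O(D)}\ell^2$ candidates such that $P(T(g))\ge(1-\epsilon)P(S)$ whenever $|S|\le k$.*

*Proof.* Suppose that the current set $T$ satisfies $P(T)<(1-\epsilon)P(S)$. Apply Lemma 3 to $S\setminus T$. Its gap satisfies $G\ge P(S)-P(T)$ and
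$$\epsilon P(\emptyset)\le G\le P(\mathcal E_c)\le\big(1+\Lambda/\lambda_2(L)\big)P(\emptyset).$$
Put $U=20H^2K^2$. These bounds give a list of $O(\ell)$ powers of two, independent of $S$, that contains some $\sigma\in[3U/t,\,6U/t]$. For this $\sigma$,
$$\sum_i\big(\sigma\Gamma(f_i)-5H^2\|x_i\|^2\big)\ge2UG^\circ/t^2.$$
Terms with $c_i=0$ are nonpositive. Hence some term with $1\le c_i\le C$ is at least $2UG^\circ c_i/(Ct^2)$.

Apply Lemma 4 to the type of that plan. It returns a circulation $f$ whose set $T'$ of new links has size at most $c_i$. Substituting $f/(2HB\sigma)$ in (5) gives
$$P(T\cup T')-P(T)\ge\frac{\sigma\Gamma(f)-\|f\|^2/(4HB)}{HB\sigma^2}\ge\frac{G^\circ c_i}{18UHBC}.$$
In particular, $T'$ is nonempty, and
$$P(T\cup T')-P(T)\ge\frac{|T'|}{\hat k}\big(P(S)-P(T)\big),\tag{8}$$
where $\hat k=O(\ell\,UHBC)=k^{1+4/D}(\log4k)^{O(D)}\ell$.

The algorithm starts from $T=\emptyset$. At each step, it tries all listed $\sigma$ and all closed types, and adds the nonempty $T'$ with the largest gain per link. It stops when it finds no nonempty $T'$ or when $|T|\ge\hat k\ln(1/\epsilon)$. The output has at most $\hat k\ln(1/\epsilon)+C$ links.

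Suppose that the output fails the guarantee for some $S$. Then (8) holds at every step, so the first stopping rule never applies. Each step multiplies $P(S)-P(T)$ by at most $e^{-|T'|/\hat k}$. The final difference is at most $\epsilon P(S)$, which is a contradiction. ∎

## VI. A Linearization-Based Algorithm for All Measures

### A. A Smooth Spectral Threshold

Put $\beta=\epsilon^{-2}\ln(4n)$ and $\eta=\epsilon/\beta$, and let
$$\psi(x)=-\tfrac1\beta\ln\big(e^{-\beta x}+e^{-\beta\epsilon}\big).$$
This function is increasing and concave. Hence $\operatorname{Tr}\psi(X)$ is monotone and concave on symmetric matrices, with gradient $\psi'(X)$.

**Lemma 5.** *For $x\ge0$,*
$$\min\Big\{\frac x{1+2\epsilon},\epsilon\Big\}-\frac{\epsilon^2}{4n}\le\psi(x)\le\min\{x,\epsilon\}.\tag{9}$$
*For symmetric $X$ and $0\preceq Z\preceq\eta I$,*
$$\operatorname{Tr}\psi(X+Z)\ge\operatorname{Tr}\psi(X)+(1-\epsilon)\operatorname{Tr}\big(\psi'(X)Z\big).\tag{10}$$

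*Proof.* We have $\min\{x,\epsilon\}-\psi(x)=\beta^{-1}\ln(1+e^{-\beta|x-\epsilon|})$. If $|x-\epsilon|\ge\epsilon^2$, this is at most $\epsilon^2/(4n)$. Otherwise it is at most $\epsilon^2/2$, while
$$\min\{x,\epsilon\}-\frac x{1+2\epsilon}\ge\frac x{1+\epsilon}-\frac x{1+2\epsilon}\ge\frac{\epsilon^2}2.$$
This proves (9).

For (10), put $M=\beta(\epsilon I-X)$ and $N=\psi'(X)=(I+e^M)^{-1}e^M$. Then
$$\operatorname{Tr}\psi(X+Z)=n\epsilon-\beta^{-1}\ln\det(I+e^{M-\beta Z}).$$
The Golden–Thompson inequality states that $\operatorname{Tr}e^{A+A'}\le\operatorname{Tr}(e^Ae^{A'})$ for symmetric $A,A'$ [21]. Applying it on each exterior power and summing gives
$$\det(I+e^{M-\beta Z})\le\det(I+e^Me^{-\beta Z})=\det(I+e^M)\det\big(I-N(I-e^{-\beta Z})\big).$$
The eigenvalues of $N(I-e^{-\beta Z})$ lie in $[0,1)$, and $I-e^{-\beta Z}\succeq(1-\epsilon)\beta Z$. The logarithm of the last determinant is therefore at most $-(1-\epsilon)\beta\operatorname{Tr}(NZ)$. ∎

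### B. The Algorithm and Its Guarantee

Let $g_1,\dots,g_J$ be independent centered Gaussian vectors with covariance $N$, where $J=O(\epsilon^{-2}\log n)$. By the Johnson–Lindenstrauss argument [22], with probability at least $1/2$,
$$(1-\epsilon)\operatorname{Tr}(NY)\le\frac1J\sum_ig_i^TYg_i\le(1+\epsilon)\operatorname{Tr}(NY)\tag{11}$$
holds for the Laplacian $Y$ of every single node pair. These conditions can be checked. By linearity, they imply (11) for every Laplacian, including one chosen after the samples are seen.

**Table I: Growing a network for all systemic measures**

| Step | Operation |
|---|---|
| 1 | Set $T=\emptyset$. |
| 2 | For each $\lambda=4nw_{\max}(1-\epsilon)^i\ge w_{\min}/(4n^2)$, $i=0,1,\dots$, set $\Lambda=\lambda/\epsilon$ and repeat Steps 3–5 for $R=\lceil\eta^{-1}\ln(2n/\epsilon^2)\rceil$ rounds. |
| 3 | Compute $N=\psi'\big((1-\eta)Y_T\big)$. |
| 4 | Sample $g_1,\dots,g_J$ with covariance $N$ until (11) holds. |
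| 5 | Add the sets $T(g_1),\dots,T(g_J)$ from Theorem 3 to $T$. |

*Proof of Theorem 1.* Fix $S$ with $|S|\le k$ and a value $\lambda$ from Step 2. Suppose that one round changes $T$ to $T^+$. By Theorem 3 and monotonicity, $g_i^TY_{T^+}g_i\ge(1-\epsilon)g_i^TY_Sg_i$ for every $i$. Both matrices are Laplacians, so (11) gives
$$\operatorname{Tr}(NY_{T^+})\ge(1-\epsilon)^3\operatorname{Tr}(NY_S).$$
Put $X=(1-\eta)Y_T$ and $\gamma=(1-\epsilon)^4$. Since $Y_{T^+}\succeq X+\eta Y_{T^+}$, inequality (10) and two uses of concavity give
$$\begin{aligned}
\operatorname{Tr}\psi(Y_{T^+})&\ge\operatorname{Tr}\psi(X)+\eta\gamma\operatorname{Tr}(NY_S)\\
&\ge\operatorname{Tr}\psi(X+\eta\gamma Y_S)\\
&\ge(1-\eta)\operatorname{Tr}\psi(Y_T)+\eta\operatorname{Tr}\psi(\gamma Y_S).
\end{aligned}$$
The deficit $\operatorname{Tr}\psi(\gamma Y_S)-\operatorname{Tr}\psi(Y_T)$ is initially at most $n$. After $R$ rounds it is therefore at most $\epsilon^2/2$. By (9),
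$$\sum_i\min\{\lambda_i(Y_T),\epsilon\}\ge\sum_i\min\Big\{\frac{\gamma\lambda_i(Y_S)}{1+2\epsilon},\epsilon\Big\}-\epsilon^2.\tag{12}$$

We now return to the original Laplacians. We have $\Lambda\lambda_i(Y_T)\le\lambda_i(A_T)$. For $x\ge0$, we also have
$$\Lambda\min\Big\{\frac{\gamma}{1+2\epsilon}\cdot\frac x{x+\Lambda},\ \epsilon\Big\}\ge\min\{(1-8\epsilon)x,\ \lambda\}.$$
For $x\le2\lambda$, this follows from $\gamma/(1+2\epsilon)^2\ge1-8\epsilon$. For larger $x$, the left side is nondecreasing and the right side stays equal to $\lambda$. With $\mu_i=(1-8\epsilon)\lambda_i(A_S)$, multiplying (12) by $\Lambda$ yields
$$\sum_i\min\{\lambda_i(A_T),\lambda\}\ge\sum_i\min\{\mu_i,\lambda\}-\epsilon\lambda.\tag{13}$$
Adding links preserves (13), so the final $T$ satisfies it for every $\lambda$ in Step 2.

Given $j\ge2$, choose such a $\lambda$ in $[(1-\epsilon)\mu_j,\,\mu_j]$. Then
$$\begin{aligned}
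\sum_{i\le j}\lambda_i(A_T)&\ge\sum_i\min\{\lambda_i(A_T),\lambda\}-(n-j)\lambda\\
&\ge\sum_{i\le j}\min\{\mu_i,\lambda\}-\epsilon\lambda\\
&\ge(1-2\epsilon)\sum_{i\le j}\mu_i\ \ge\ (1-10\epsilon)\sum_{i\le j}\lambda_i(A_S).
\end{aligned}$$
Running the algorithm with $\epsilon/20$ in place of $\epsilon$ proves (1). Lemma 2 then gives (2).

There are $O(\ell/\epsilon)$ values of $\lambda$. Each has $O(\ell^2/\epsilon^3)$ rounds, and each round has $O(\ell/\epsilon^2)$ excitations. Theorem 3 gives the stated size and operation count.

It remains to consider precision. Since $N\succeq\frac12e^{-\beta}I$, polynomially many bits suffice to produce rational vectors $g_i$ and certify (11), if one samples for accuracy $\epsilon/2$. Errors do not accumulate, because $N$ is recomputed from $T$ in each round. In Lemma 4, loads are integral and prices have common denominator $4HB^H$, so the remaining arithmetic also has polynomial bit length. ∎

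## VII. Discussion and Conclusion

*Role of the axioms.* The algorithm controls partial sums of eigenvalues. The three axioms of [1] turn these sums into a guarantee for each measure. We do not obtain such a guarantee for an individual eigenvalue $\lambda_j$ with $j>2$.

*Computable limits.* The number $\rho((1+\epsilon)A_T)$ is a lower bound on $\mathbf r_k^*(\rho)$. Unlike the interlacing bound of [1], it accounts for the locations and weights of the candidates. The set $T$ attains it up to the gain factor $1+\epsilon$.

*Remaining problems.* The running times have large exponents, and we make no claim of practical efficiency. We do not know whether (3) can be achieved in polynomial time.

## Appendix: Proof of Theorem 2

We use the following form of label cover [23], [24]. Given a 3-CNF formula of size $N$ and $0<\xi<1/2$, one can construct in time $N^{O(\log(1/\xi))}$ a biregular bipartite multigraph with sides $X,X'$ and $M$ edges, together with label sets $\Sigma,\Sigma'$ and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(u,u')$ if $\pi_e$ maps the label of $u$ to that of $u'$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, none satisfies more than $\xi M$ edges. Fix $d\ge1$, and put $\Theta=2^d$ and $\xi=(2\Theta)^{-16}$.

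### A. A Recursive Circuit

A circuit has terminals $s,t$, resistors, and priced switches. The *cost* of a flow is its energy in the resistors plus the price of the switches it uses. Circuit $\mathcal C_0$ is a unit resistor in series between two switches of price $1/2$. Circuit $\mathcal C_{j+1}$ is built as follows.

- Join $s$ to $s'$ and $t'$ to $t$ by switches of price $1/2$.
- Join $s'$ to each $u\in X$ by a resistance $|X|$. Join $u$ to a node $(u,a)$, for each $a\in\Sigma$, by a switch of price $1/|X|$. Do the same with $t',X',\Sigma'$.
- For each edge $e=(u,u')$ and label $a$, join $(u,a)$ to $(u',\pi_e(a))$ by a copy of $\mathcal C_j$, with prices divided by $M$ and resistances multiplied by $M$.

By Cauchy–Schwarz, a flow of value $F>0$ in any $\mathcal C_j$ costs at least $1+F^2$.

If the formula is satisfiable, send $1/M$ through each of the $M$ copies selected by a satisfying labeling, and recurse. This gives an acyclic unit flow in $\mathcal C_d$ with price $3d+1$ and energy $2d+1$.

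If it is unsatisfiable, we claim that a flow of value $F>0$ in $\mathcal C_j$ costs at least $2^jF$ for all $j\le d$. This holds for $j=0$. Assume it for some $j<d$, and suppose that a flow in $\mathcal C_{j+1}$ costs less than $2^{j+1}F$. From $1+F^2<\Theta F$ we get $1/\Theta<F<\Theta$, so the cost is below $\Theta^2$.

A copy carrying net flow $f_i$ costs at least $\max\{2^j|f_i|,Mf_i^2\}$. Treat each copy as one link and decompose the flow conformally. Every $s$–$t$ path crosses an odd number of copies. Call a path *short* if it crosses only one.

Call a node of $X\cup X'$ *heavy* if more than $\tau=64\Theta^6$ of its label switches are used. At most a fraction $\Theta^2/\tau$ of each side is heavy. By Cauchy–Schwarz, the resistors of heavy nodes carry at most $\Theta^2/\sqrt\tau=1/(8\Theta)$ on each side.

Every short path that avoids heavy nodes crosses a copy joining used labels of two non-heavy nodes. There are at most $\tau^2\xi M$ such copies. Indeed, give each non-heavy node a random one of its used labels. Each such copy is selected with probability at least $\tau^{-2}$, and the selected copies correspond to distinct satisfied edges. By Cauchy–Schwarz, these copies carry at most $\tau\Theta\sqrt\xi=1/(4\Theta)$.

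Short paths therefore carry at most $1/(2\Theta)<F/2$. The other paths cross at least three copies, so $\sum_i|f_i|\ge2F$. The cost is then at least $2^{j+1}F$, a contradiction.

### B. The Consensus Network

Put $R_0=2M^d$. In $\mathcal C_d$, replace each switch of price $c$ by a path of $R_0c$ candidate links. Replace each resistance $r$ by a path of $R_0r$ existing links. These lengths are integers, because $|X|$ and $|X'|$ divide $M$. All weights are one.

The existing links form a forest on some number $n_0$ of nodes. Join its components into a tree by fewer than $n_0$ paths, each of length $n_0\Theta R_0$. Let $n_1$ be the resulting number of nodes. Attach $n_1^2$ leaves to each of $s$ and $t$, and set $k=(3d+1)R_0$. The network has $n=N^{O(d^2)}$ nodes.

In the satisfiable case, $k$ candidates give effective resistance $r_{st}\le(5d+2)R_0$. Hence
$$\zeta_q\le\zeta_1\le\sum_vr_{vs}\le n_1^2(3+r_{st})\le5(d+1)R_0n_1^2.$$

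In the unsatisfiable case, let $|T|\le\Theta R_0/2$. The completely purchased switches have price at most $\Theta/2$. By the claim with $F=1$, the $s$–$t$ conductance without the joining paths is at most $2/(\Theta R_0)$. Take the corresponding potential in $[0,1]$, with value 1 at $s$ and 0 at $t$. Extend it linearly along the joining paths and constantly to the leaves. Its energy is at most $3/(\Theta R_0)$, and its squared distance from the constant vectors is at least $n_1^2/2$. Thus
$$\zeta_q(A_T)\ge1/\lambda_2(A_T)\ge\Theta R_0n_1^2/6.$$

An algorithm with $\alpha<2^d/(30(d+1))$ therefore decides satisfiability, by a test on $\lambda_2(A_T)$. Constant $d$ gives the first statement. For the second, take $d=\lceil(\log N)^{1/\delta}\rceil$. Then $n$ is quasi-polynomial in $N$ and $\log n=O(d^{2+\delta})$, so $(\log n)^{1/2-\delta}=o(d)$. ∎
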